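\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ups}{\boldsymbol{\Upsilon}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mmse}{\operatorname{mmse}}

\title{Dirty Paper Arbitrarily Varying Channel without Shared Randomness: When the State Can Replace the Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the dirty paper arbitrarily varying channel with a power-limited jammer that observes both the Gaussian state and the transmitted codeword non-causally, each exactly or through white Gaussian noise. We ask when the randomized coding capacity can be attained without shared randomness. For each of the average and maximal error criteria, we give two explicit inequalities in the jammer's residual uncertainties. If both hold strictly, deterministic codes attain the randomized capacity. If either is strictly reversed, and the jammer's power exceeds the receiver noise variance, the capacity without shared randomness is strictly smaller, even with stochastic encoders. For example, take transmit power $P$, jamming power $\Lambda\in[P/2,P)$, no receiver noise, and a jammer that sees the codeword exactly. The average error capacity without shared randomness is zero if the jammer knows the state. It is $\frac12\log(P/\Lambda)$ if the part of the state hidden from the jammer has variance above $\Lambda$.
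\end{abstract}

\section{Introduction}\label{sec:intro}
This paper asks when writing on dirty paper against a jammer requires a secret key. Costa~\cite{costa}, building on Gel'fand and Pinsker~\cite{gp}, showed that Gaussian interference known to the encoder costs nothing. Budkuley, Dey and Prabhakaran~\cite{bdp,bdp2} extended this to an arbitrarily varying channel (AVC) whose jammer knows the interference, and found that this knowledge is worthless to the jammer. Their result assumes unlimited shared randomness and a jammer that cannot hear the transmitter. We remove both assumptions. The jammer's knowledge of the state then becomes decisive, because the part that it does not know can do the work of the key.

Most related work concerns channels without a state. For a jammer that hears nothing, the randomized and deterministic capacities were found in~\cite{hn} and~\cite{cn}. For a jammer that sees the codeword, deterministic coding on the noiseless channel is the unsolved problem of spherical codes, and positive rates require $P>2\Lambda$~\cite{blachman}. Sarwate~\cite{sarwate} treated randomized codes against a \emph{myopic} jammer, which sees the codeword through noise. Dey, Jaggi and Langberg~\cite{djl} discovered that enough myopia can make the key unnecessary on discrete channels. The closest work is that of Zhang, Vatedka, Jaggi and Sarwate~\cite{zvjs}, who proved the Gaussian counterpart without a state or receiver noise. When their jammer is not sufficiently myopic, their upper bound is the randomized capacity, except in a region where they show that the capacity vanishes.

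With a state, Sarwate and Gastpar~\cite{sg} showed that known interference helps deterministic codes against a jammer that observes nothing. Cohen and Lapidoth~\cite{cl} solved the Gaussian watermarking game with a key. That a state can supply secrecy against a passive eavesdropper is also known; see, e.g.,~\cite{kdw}.

Our main result gives thresholds for a jammer with any white Gaussian view of the state and of the codeword. Above them the key is unnecessary. Below them it is necessary, under a side condition that holds whenever the jammer is stronger than the receiver noise. In particular, we obtain exact deterministic capacities against a jammer that knows the message and the codeword, provided that enough of the state is hidden from it. We do not determine the value of the capacity below the thresholds, and we leave out the cases of equality.

The proof has two new ingredients. For achievability, each codeword uses a different dirty paper coefficient on its own sparse set of coordinates, where forgeries can be detected. For the converse, we show that below the threshold \emph{every} capacity-achieving code, however constructed, reveals Costa's auxiliary vector to the jammer.

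Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the result. Section~\ref{sec:proof} proves it from lemmas that are established in the appendix. Sections~\ref{sec:disc} and~\ref{sec:conc} contain consequences and closing remarks.

\section{System Model and Problem Description}\label{sec:model}
Logarithms are natural. The symbol $\vec N_t$ denotes an $\mathcal N(0,tI_n)$ vector independent of everything introduced before it. A message $M$, uniform on a set $\mathcal M$, is sent over $n$ uses of the channel
\[
\vec Y=\vec X+\vec S+\vec J+\vec Z .
\]
The state $\vec S$ and the noise $\vec Z$ are white Gaussian with variances $\sigma_S^2\ge0$ and $\sigma^2\ge0$, and $M,\vec S,\vec Z$ are independent. The encoder knows $(M,\vec S)$ and obeys $\|\vec X\|^2\le nP$. The decoder sees only $\vec Y$.

Write $\vec S=\vec V+\vec H$, where the \emph{visible} part $\vec V$ and the \emph{hidden} part $\vec H$ are independent white Gaussian vectors with variances $\sigma_S^2-D_S$ and $D_S$. The jammer observes
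\[
\vec V\qquad\text{and}\qquad \vec W=\vec X+\vec N_\tau ,\qquad 0\le\tau<\infty,
\]
and then chooses $\vec J\in\mathcal J(\Lambda)=\{\vec j:\|\vec j\|^2\le n\Lambda\}$. Observing $\vec S$ in white Gaussian noise fits this model, with $\vec V$ the conditional mean. We put $D_X=P\tau/(P+\tau)$. Thus $D_S$ and $D_X$ are the jammer's mean square errors in estimating the state and an independent Gaussian input.

A \emph{keyless code} consists of an encoder, which may use private randomness, and a decoder $g$, both known to the jammer. It is \emph{deterministic} if no private randomness is used. In a \emph{randomized code}, the encoder and decoder also share a random variable $\Omega$ unknown to the jammer. The two error criteria are
\[
P_{\rm avg}=\sup_{p_{\vec J|\vec V,\vec W}}\mathbb P(g(\vec Y)\ne M),\qquad
P_{\max}=\max_m\ \sup_{p_{\vec J|m,\vec V,\vec W}}\mathbb P(g(\vec Y)\ne m\mid M=m).
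\]
Under the second, as in~\cite{bdp}, the jammer also knows the message.

A sequence of codes with $n\to\infty$ has \emph{rate} $R$ if $\frac1n\log|\mathcal M|\to R$, and is \emph{reliable} if its error probability tends to zero. Let $C_{\rm avg}$ and $C_{\max}$ be the largest rates of reliable keyless sequences under the two criteria. These suprema are attained, by a diagonal argument. Let $C_r$ be the corresponding quantity for randomized codes.

\section{The Main Result}\label{sec:main}
If $\Lambda\ge P+\tau$, the jammer can cancel the codeword by sending nearly $-\vec W$. We therefore assume $0<\Lambda<P+\tau$ throughout. Define
\[
\beta=\min\Big\{\frac{\Lambda+\sigma^2}{P},\sqrt{\frac{\Lambda}{P+\tau}}\Big\},\qquad b=1-\beta,\qquad \nu=\Lambda+\sigma^2-\beta^2P,\qquad P_0=b^2P+\nu,
\]
\[
\alpha=\frac{bP}{P_0},\qquad \Delta=\frac{P\nu}{P_0},\qquad C^*=\frac12\log\frac P\Delta,\qquad D_U=D_X+\alpha^2D_S .
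\]
Here $b,\nu,C^*>0$. The number $\alpha$ is Costa's coefficient for a channel with gain $b$ and noise variance $\nu$. On that channel, $\Delta$ and $D_U$ are the errors of the receiver and of the jammer in linearly estimating $U=X+\alpha S$.

\begin{theorem}\label{thm:main}
Under either error criterion, $C_r=C^*$. Let $(C,\theta)$ stand for either $(C_{\rm avg},\Delta)$ or $(C_{\max},P)$.
\begin{enumerate}[(a)]
\item If $D_X+D_S>\Lambda$ and $D_U>\theta$, then $C=C^*$, and deterministic codes attain it.
\item If $D_X+D_S<\Lambda$ or $D_U<\theta$, then $C<C^*$, provided that
\begin{equation}\label{eq:side}
\Delta<2\Lambda\qquad\text{or}\qquad(\tau>0\ \text{ and }\ \alpha<1).
\end{equation}
Condition~\eqref{eq:side} holds whenever $\sigma^2<\Lambda$.
\end{enumerate}
\end{theorem}

The formula for $C_r$ is only a benchmark. It is what one expects from combining~\cite{sarwate,zvjs} with~\cite{bdp}. The first inequality in (a) says that the jammer cannot afford to forge the part of $\vec X+\vec S$ that it does not know. The second says that it cannot decode the auxiliary codeword.

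\begin{corollary}[Codeword-aware jammer]\label{cor}
Let $\tau=\sigma^2=0$ and $\Lambda<P$, so that $C^*=\frac12\log(P/\Lambda)$. Then $C_{\rm avg}=C^*$ if $D_S>\Lambda$, and $C_{\rm avg}<C^*$ if $D_S<\Lambda$. Likewise $C_{\max}=C^*$ if $D_S>P$, and $C_{\max}<C^*$ if $D_S<P$. If $D_S=0$ and $\Lambda\ge P/2$, both capacities are zero.
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
For sequences of random vectors, $\vec A\approx\vec B$ means $\E\|\vec A-\vec B\|^2=o(n)$. Discrete and differential entropies are written $\mathsf H$ and $h$.

We first record some identities. Since
\begin{equation}\label{eq:alpha}
P_0(1-\alpha)=\nu-\beta bP=\Lambda+\sigma^2-\beta P\ge0,
\end{equation}
we have $0<\alpha\le1$, and $\alpha<1$ forces $\beta^2(P+\tau)=\Lambda$. Next, $\Delta$ is the minimum over $a$ of $(1-ab)^2P+a^2\nu$, attained at $a=\alpha$. Taking $a=1$ gives $\Delta\le\Lambda+\sigma^2$, which proves the last sentence of the theorem. Taking $a=\alpha$ and using $(1-\alpha)\beta=(1-\alpha)\sqrt{\Lambda/(P+\tau)}$ gives
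\begin{equation}\label{eq:Delta}
\Delta=\Big(\frac{(1-\alpha)P}{\sqrt{P+\tau}}+\alpha\sqrt\Lambda\Big)^2+(1-\alpha)^2D_X+\alpha^2\sigma^2 .
\end{equation}

\subsection{Codebook Construction}
Assume the hypotheses of (a) and fix $0<R<C^*$. Let $\mathcal M=\{0,1\}^l$ with $l=\lfloor nR/\log2\rfloor$. Choose $\Delta'>\Delta$ and $\epsilon\in(0,1)$ with
\begin{equation}\label{eq:rate}
R+\epsilon\log(1/\alpha)<\tfrac12\log(P/\Delta'),
\end{equation}
and put $k=\lceil\epsilon n\rceil$. Let $\psi(z)=\min\{z^2,\psi_0\}$ and $G\sim\mathcal N(0,D_X+D_S+\sigma^2)$. As $D_X+D_S>\Lambda$, we can choose constants $\psi_0$ and $\Lambda'$ with
\begin{equation}\label{eq:psi}
\Lambda+\sigma^2<\Lambda'<\E\,\psi(G).
\end{equation}
For a $k$-subset $I$ of the coordinates, let $A_I$ be the diagonal matrix with entries $1$ on $I$ and $\alpha$ off $I$. A constant $\delta>0$ will be chosen last.

\emph{Encoding:}
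\begin{itemize}
\item A codeword is a pair $c=(\vec p,I)$. The bins of the different messages are independent. In each bin, the points $\vec p$ form a Poisson process on $\mathbb R^n$ of intensity $\rho=e^{n\delta}\alpha^{n-k}(2\pi eP)^{-n/2}$, and each point carries an independent uniform $k$-subset $I$.
\item Given $(m,\vec s)$, the encoder finds the codeword in bin $m$ for which $\vec x=A_I(\vec p-\vec s)$ is shortest. If $\|\vec x\|^2\le nP$, it \emph{uses} this codeword and sends $\vec x$. Otherwise encoding fails and it sends $\vec 0$.
\end{itemize}

\emph{Decoding:} The codeword $(\vec p,I)$ is \emph{accepted} at $\vec y$ if
\begin{equation}\label{eq:tests}
\alpha^2\|\vec p-\vec y\|^2\le n\Delta'\qquad\text{and}\qquad\sum_{i\in I}\psi(p_i-y_i)\le k\Lambda',
\end{equation}
and is \emph{rejected} otherwise. The decoder outputs $m$ if bin $m$ is the only bin containing an accepted codeword.

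The first test is the inflated lattice decoder of~\cite{esz}, applied to a Poisson codebook as in~\cite{ab}. The second test detects forgeries.

\subsection{Some Important Lemmas}
The lemmas are proved in the appendix. The first is a standard maximal inequality.

\begin{lemma}\label{lem:max}
For $i=1,\dots,N$, let $\Sigma_i=\sum_cf_i(c)$ be sums over one Poisson process, with $0\le f_i\le f_0$. Then $\E\max_i\Sigma_i\le2\max_i\E\Sigma_i+f_0\log N$.
\end{lemma}

We compare the code with an ideal law $\Q$. Fix $\vec V=\vec v$. Under $\Q$, the uniform set $I$, the input $\vec X\sim\mathcal N(0,PI_n)$, and $\vec H,\vec N_\tau,\vec Z$ are independent, and $\vec W=\vec X+\vec N_\tau$. The codeword in use is $c=(\vec v+\vec H+A_I^{-1}\vec X,I)$.

For any codeword $c=(\vec p,I)$ put $\vec u_c=A_I(\vec p-\vec v)$. Under $\Q$ this equals $\vec X+A_I\vec H$. Write $q$ for densities under $\Q$, and define the weight
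\[
\pi_{\vec w}(c)=(2\pi eP)^{n/2}\,q(\vec u_c\mid\vec w,I).
\]
This density exists because $D_U>0$. Given $\vec j$, a codeword is \emph{possibly accepted} (\emph{possibly rejected}) if it is accepted (rejected) at some point within distance $1$ of $\vec v+\vec X+\vec H+\vec j+\vec Z$.

\begin{lemma}\label{lem:est}
Let $0<D'<D_U$. There are $\eta,\gamma>0$, not depending on $\delta$, such that for large $n$, all $\vec v$, all $\vec j\in\mathcal J(\Lambda)$ and all $\vec w\in\mathcal W=\{\vec w:\|\vec w\|^2\le n(P+\tau+\eta)\}$:
\begin{enumerate}[(i)]
\item $\Q(\pi_{\vec w}(c)>(P/D')^{n/2}\mid\vec w)\le e^{-n\gamma}$;
\item $\Q(c\text{ is possibly rejected}\mid\vec w)\le e^{-n\gamma}$;
\item $f_{\vec j}(c'):=\Q(c'\text{ is possibly accepted}\mid\vec w)\le e^{-n\gamma}$ for every fixed codeword $c'$;
\item the sum of $f_{\vec j}(c')$ over the random codebook has mean at most $e^{n(\delta-\gamma)}$.
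\end{enumerate}
For the scheme with $k=0$, items (ii) and (iv) hold without the hypotheses of (a).
\end{lemma}

The remaining lemmas serve the converse. Part (i) of the next one is a form of the Wasserstein continuity of entropy~\cite{pw}.

\begin{lemma}\label{lem:pert}
Let $\bxi\approx\vec0$, and let $t'$ be bounded away from zero.
\begin{enumerate}[(i)]
\item If $\E\|\vec B\|^2<\infty$ and $\vec N_{t'}$ is independent of $(\vec B,\bxi,K)$, then $h(\vec B+\bxi+\vec N_{t'}|K)=h(\vec B+\vec N_{t'}|K)+o(n)$.
\item For any code, let $\vec B=a_1\vec X+a_2\vec H+\vec N_t+\bxi+\vec N_{t'}$. Suppose that $\vec N_t$, $t\ge0$, is independent of $(M,\vec V,\vec H,\vec X)$, and that $\vec N_{t'}$ is independent of $(M,\vec V,\vec H,\vec X,\vec N_t,\bxi)$. Then
\[
I(M;\vec B|\vec V)\le\frac n2\log\Big(1+\frac{a_1^2P}{t+t'}\Big)+o(n).
\]
\end{enumerate}
\end{lemma}

The next lemma is the core of the converse. It makes no structural assumption on the code. A simpler relative, for channels without state, is that the estimation error of a capacity-achieving code vanishes above its design signal-to-noise ratio (cf.~\cite{pss}).

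\begin{lemma}[Exposure]\label{lem:expose}
Put $\vec Y^*=b\vec X+\vec H+\vec N_\nu$ and $\vec U=\vec X+\alpha\vec H$. Consider any sequence of keyless codes of rate $C^*$ with $\mathsf H(M|\vec Y^*,\vec V)=o(n)$. Then $\E|\langle\vec X,\vec H\rangle|=o(n)$, and the following hold.
\begin{enumerate}[(i)]
\item If $D_U<\Delta$, a vector $\hat{\vec U}\approx\vec U$ can be computed from $(\vec V,\vec W)$ and independent randomness.
\item If $D_U<P$, such a vector can be computed from $(M,\vec V,\vec W)$ and independent randomness.
\item If $D_U\ge P$ and $\tau>0$, then $I(M;\vec W|\vec V)=o(n)$.
\end{enumerate}
\end{lemma}

The last lemma adapts the Plotkin--Elias argument behind Blachman's bound~\cite{blachman} to stochastic codes with a state.

\begin{lemma}\label{lem:push}
Consider a sequence of keyless codes of rate $R$, reliable under either criterion. Suppose that the jammer of that criterion can compute $\hat{\vec T}\approx\vec X+\vec H$. If $0<\ell<\min\{P,2\Lambda\}$ and $\ell(P+\tau)\le P^2$, then $R<\frac12\log(P/\ell)$.
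\end{lemma}

\subsection{Probability of Error Analysis}
As in~\cite{djl,zvjs}, achievability rests on two facts. Many codewords are consistent with the jammer's view, and no single competitor can spoil many of them. For the converse, the jammer first learns $\vec U$ and then uses it to defeat the code.

\emph{Achievability:}
For the maximal criterion choose $D'\in(P,D_U)$. For the average criterion choose $D'\in(\Delta,D_U)$, and take $R$ close enough to $C^*$ that $R>\frac12\log(P/D')$.

For each $(m,\vec s)$, the number of codewords in bin $m$ with $\|A_I(\vec p-\vec s)\|^2\le nP$ is Poisson with mean $e^{n\delta-o(n)}$. Hence the expected probability of encoding failure vanishes. Also $\mathbb P(\vec W\notin\mathcal W)\to0$ uniformly, since $\|\vec X\|^2\le nP$. We set these two events aside.

Fix $\mathcal M_0\subseteq\mathcal M$ and a $1$-net $\mathcal J_0\subset\mathcal J(\Lambda)$ with $\log|\mathcal J_0|=O(n\log n)$. For $\vec j\in\mathcal J_0$, let $\mathcal B_{\vec j}$ be the event that the codeword in use is possibly rejected, or that some codeword from a bin outside $\mathcal M_0$ is possibly accepted.

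Fix the codebook and $\vec v$. Consider a jammer whose strategy does not depend on which message of $\mathcal M_0$ is sent. We may take it to be deterministic. Let $\vec j(\vec w)$ be the net point nearest to its output.

A codeword $c$ in bin $m$ is used only if $\vec x=\vec u_c-A_I\vec H$ satisfies $\|\vec x\|^2\le nP$. The indicator of this condition is at most $(2\pi eP)^{n/2}$ times the $\mathcal N(0,PI_n)$ density at $\vec x$. By Bayes' rule,
\begin{align}
\mathbb P(c\text{ is used},\,\mathcal B_{\vec j(\vec W)},\,\vec W\in\mathcal W\mid m,\vec v)
&\le(2\pi eP)^{n/2}q(\vec u_c|I)\,\Q(\mathcal B_{\vec j(\vec W)},\,\vec W\in\mathcal W\mid c)\label{eq:bayes}\\
&=\int_{\mathcal W}q(\vec w)\,\pi_{\vec w}(c)\,\Q(\mathcal B_{\vec j(\vec w)}\mid c,\vec w)\,d\vec w .\nonumber
\end{align}
Sum over $c$ and average over $m\in\mathcal M_0$. For all such jammers at once, the result is at most $\int_{\mathcal W}q(\vec w)\Phi(\vec v,\vec w)\,d\vec w$, where
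\[
\Phi(\vec v,\vec w)=\max_{\vec j\in\mathcal J_0}\frac1{|\mathcal M_0|}\sum_{m\in\mathcal M_0}\ \sum_{c\in\text{bin }m}\pi_{\vec w}(c)\,\Q(\mathcal B_{\vec j}\mid c,\vec w).
\]

We now average over the codebook. Lemma~\ref{lem:max} for the bins outside $\mathcal M_0$, together with Lemma~\ref{lem:est}(ii)--(iv), gives
\begin{equation}\label{eq:outer}
\E\max_{\vec j\in\mathcal J_0}\Q(\mathcal B_{\vec j}|\vec w)\le e^{-n\gamma}+2e^{n(\delta-\gamma)}+e^{-n\gamma}\log|\mathcal J_0| .
\end{equation}
Since $\det A_I=\alpha^{n-k}$, our choice of $\rho$ gives, for every $f\ge0$,
\begin{equation}\label{eq:campbell}
\E\sum_{c\in\text{bin }m}\pi_{\vec w}(c)f(c)=e^{n\delta}\,\E_{\Q}[f(c)\mid\vec w].
\end{equation}
By~\eqref{eq:campbell} and Lemma~\ref{lem:est}(i), codewords of weight above $(P/D')^{n/2}$ contribute at most $e^{n(\delta-\gamma)}$ to $\E\Phi$. For the remaining codewords, condition on the bins outside $\mathcal M_0$, which fixes the events $\mathcal B_{\vec j}$. Apply Lemma~\ref{lem:max} with $f_0=(P/D')^{n/2}$, and then~\eqref{eq:campbell} and~\eqref{eq:outer}. With $\delta=\gamma/3$, we get
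\begin{equation}\label{eq:Phi}
\E\,\Phi(\vec v,\vec w)\le O(n\log n)\Big(e^{-n\gamma/3}+\frac{(P/D')^{n/2}}{|\mathcal M_0|}\Big),
\end{equation}
uniformly in $\vec v$ and $\vec w\in\mathcal W$.

For the maximal criterion take $\mathcal M_0=\{m\}$. As $D'>P$, the bound~\eqref{eq:Phi} is exponentially small. Hence, for some codebook, the worst-jammer error probability of message $m$, averaged over $m$, tends to zero. Discarding the worse half of the messages gives $P_{\max}\to0$.

For the average criterion let $\mathcal M_0$ range over the $2l$ sets obtained by fixing one message bit. A wrong message differs from $m$ in some bit, so an error implies $\mathcal B_{\vec j(\vec W)}$ for one of the sets containing $m$. Since $|\mathcal M_0|=2^{l-1}$ and $R>\frac12\log(P/D')$, the bound~\eqref{eq:Phi} is again exponentially small. Summing over the $O(n)$ sets gives a codebook with $P_{\rm avg}\to0$. This proves (a).

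For randomized codes, take $k=0$ and $\mathcal M_0=\{m\}$, and keep the codebook secret. Then $\vec j(\cdot)$ does not depend on the codebook. Sum~\eqref{eq:bayes} over bin $m$ and average over the codebook. By Lemma~\ref{lem:est}(ii) and (iv), the result is at most $e^{n\delta}(e^{-n\gamma}+e^{n(\delta-\gamma)})$. Thus $C_r\ge C^*$ for all parameters.

\medskip
\emph{Converse:}
We may use any attack with $\mathbb P(\|\vec J\|^2>n\Lambda)\to0$, since replacing infeasible vectors by $\vec0$ changes the error probability by $o(1)$.

\emph{Step 1: the Gaussian attack.} Take a reliable sequence of rate $R$. As in~\cite{sarwate,zvjs}, let
\[
\vec J=(1-n^{-1/4})\big(-\beta\vec W+\vec N_{\Lambda-\beta^2(P+\tau)}\big).
\]
Then $\vec Y-\vec V=b_n\vec X+\vec H+\vec N_{\nu_n}$, where $b_n\to b$ and $\nu_n\uparrow\nu$. Fano's inequality and Lemma~\ref{lem:pert}(i), with $\bxi=(b-b_n)\vec X+\vec N_{\nu-\nu_n}$, give $\mathsf H(M|\vec Y^*,\vec V)=o(n)$. Lemma~\ref{lem:pert}(ii) then gives $R\le C^*$. The same argument applies to randomized codes if $\Omega$ is added to the conditioning. Hence $C_r=C^*$.

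Now assume the hypotheses of (b), and suppose that a reliable keyless sequence has rate $C^*$. By Step 1, Lemma~\ref{lem:expose} applies to it.

\emph{Step 2: the jammer can compute $\hat{\vec U}\approx\vec U$.} If $D_U<\theta$, this is part (i) or (ii) of Lemma~\ref{lem:expose}.

Suppose instead that $D_X+D_S<\Lambda$. The jammer draws $(M',\vec X',\vec H')$ from the conditional law of $(M,\vec X,\vec H)$ given $(\vec V,\vec W)$, and sends
\[
\vec J=\vec X'+\vec H'-\tfrac{P}{P+\tau}\vec W .
\]
This vector has the law of $\frac{\tau}{P+\tau}\vec X-\frac P{P+\tau}\vec N_\tau+\vec H$. Since $\E|\langle\vec X,\vec H\rangle|=o(n)$, its squared norm is at most $n(D_X+D_S)+o(n)$ with probability tending to one. So the attack is allowed.

The output is symmetric in the true and the fake triples, which are exchangeable. The decoder therefore returns $M'$ as often as $M$, and reliability forces $\mathbb P(M'\ne M)\to0$. By Fano's inequality, $I(M;\vec W|\vec V)=nC^*-o(n)$.

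If $D_U\ge P$, then $\Lambda>D_X+D_S\ge P$, so $\tau>0$, and Lemma~\ref{lem:expose}(iii) is contradicted. Hence $D_U<P$. The jammer runs the estimator of Lemma~\ref{lem:expose}(ii) with $M'$ in place of $M$, and projects the result onto the ball of radius $\sqrt n(\sqrt P+\sqrt{D_S}+1)$. Then $\|\hat{\vec U}-\vec U\|^2/n$ tends to zero in probability and is uniformly integrable. Thus $\hat{\vec U}\approx\vec U$.

\emph{Step 3: the case $\tau>0$ and $\alpha<1$.} Consider the two functions
\[
F_1(x,y)=x^2P+y^2\tau+(x-y)^2\alpha^2D_S,\qquad F_2(x,y)=\log\frac{(1-x)^2P}{y^2\tau+\sigma^2}.
\]
At $(\beta,\beta)$ they equal $\Lambda$ and $\log(b^2P/\nu)$. Their gradients there are $2\beta(P,\tau)$ and $-2(1/b,\beta\tau/\nu)$. These are linearly independent, because $\nu\ne\beta bP$ by~\eqref{eq:alpha}. So there is a point $(x,y)$ at which both functions are strictly smaller.

Choose $t'>0$ with $F_1(x,y)+t'<\Lambda$, and let $\vec J=-y\vec W-(x-y)\hat{\vec U}+\vec N_{t'}$. Then
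\[
\vec J=-x\vec X-y\vec N_\tau-(x-y)\alpha\vec H+\bxi+\vec N_{t'},\qquad \bxi\approx\vec 0 .
\]
Its squared norm is at most $n(F_1(x,y)+t')+o(n)$ with probability tending to one. Fano's inequality and Lemma~\ref{lem:pert}(ii) give $C^*\le\frac12\log(1+e^{F_2(x,y)})<C^*$, a contradiction.

\emph{Step 4: the case $\tau=0$ or $\alpha=1$.} Now~\eqref{eq:side} gives $\Delta<2\Lambda$. If $\tau=0$, put $\hat{\vec T}=\vec X+(\hat{\vec U}-\vec X)/\alpha$. If $\alpha=1$, put $\hat{\vec T}=\hat{\vec U}$. In both cases $\hat{\vec T}\approx\vec X+\vec H$.

We also have $\Delta(P+\tau)\le P^2$. For $\tau=0$ this follows from $\Delta<P$. For $\alpha=1$ it follows from $\Delta=\Lambda+\sigma^2=\beta P$ and $\beta^2(P+\tau)\le\Lambda\le\beta P$. Lemma~\ref{lem:push} with $\ell=\Delta$ gives $C^*<C^*$, a contradiction. This proves (b).\hfill$\square$

\medskip
Corollary~\ref{cor} is the case $\alpha=1$, $\Delta=\Lambda$, $D_X=0$. Its last claim is Lemma~\ref{lem:push} with $\hat{\vec T}=\vec X$ and $\ell\uparrow P$.

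\section{Discussion}\label{sec:disc}
\emph{The capacity can jump.} In the setting of Corollary~\ref{cor}, let $\sigma_S^2>\Lambda$. For $D_S<\Lambda$, the attack of Step 2 reduces to $\vec J=\vec H'$ and is allowed against codes of any rate. The jammer can therefore guess the message of every reliable code, and expurgation gives $C_{\rm avg}=C_{\max}$. Also, $C_{\max}$ is nondecreasing in $D_S$, since a jammer can degrade its own view. Hence
\[
\sup_{D_S<\Lambda}C_{\rm avg}\ \le\ C_{\max}\big|_{D_S=\Lambda}\ <\ C^*,
\]
whereas $C_{\rm avg}=C^*$ for all $D_S>\Lambda$.

\emph{No state.} Let $\sigma_S^2=\sigma^2=0$. Then $\Delta\le\Lambda$, and the two conditions for average error reduce to $D_X>\Lambda$. This is the sufficient myopia condition of~\cite{zvjs}. Part (b) shows that their threshold cannot be lowered, even with stochastic encoders.

\emph{Open cases.} The proof of (b) gives no explicit gap to $C^*$. An exact formula below the thresholds would include the spherical code problem as the case $\tau=\sigma^2=\sigma_S^2=0$. When~\eqref{eq:side} fails, the jammer still learns $\vec U$, but we make no claim that this lowers the capacity.

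\section{Conclusion}\label{sec:conc}
Apart from the cases of equality, we determined when shared randomness increases the capacity of the dirty paper AVC, for a jammer that is stronger than the receiver noise and has white Gaussian views of the state and the codeword. With a key, the jammer's knowledge of the state has no effect on the capacity. Without a key, it can make the difference between the full randomized capacity and zero.

\appendix
\subsection{Proof of Lemma~\ref{lem:max}}
Since $e^x-1\le2x$ on $[0,1]$, the exponential formula for Poisson sums gives $\E e^{\Sigma_i/f_0}\le e^{2\E\Sigma_i/f_0}$. By Jensen's inequality, $\E\max_i\Sigma_i\le f_0\log\sum_i\E e^{\Sigma_i/f_0}$, and the claim follows.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:est}}
Moving $\vec y$ by distance $1$ changes $\|\vec p-\vec y\|$ by at most $1$, and changes the sum in~\eqref{eq:tests} by at most $2\sqrt{\psi_0n}$. The strict margins below absorb these changes. Put $\vec Y=\vec v+\vec X+\vec H+\vec j+\vec Z$. Given $\vec w$, the vector $\vec X$ is white Gaussian with mean $\frac P{P+\tau}\vec w$ and variance $D_X$, and $I$ is still uniform.

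(i) Given $(\vec w,I)$, the coordinates of $\vec u_c$ are independent Gaussians with variances at least $D_U$. Hence $\pi_{\vec w}(c)\le(P/D_U)^{n/2}e^{(n-\chi)/2}$, where $\chi$ is chi-squared with $n$ degrees of freedom. The event in (i) implies $\chi<n(1-\log(D_U/D'))$, which is exponentially unlikely.

(ii) The vector $\alpha(\vec p-\vec Y)$ equals $(1-\alpha)\vec X-\alpha(\vec j+\vec Z)$ off $I$, and $-\alpha(\vec j+\vec Z)$ on $I$. Given $(\vec w,I)$, its mean has norm at most $(1-\alpha)\frac P{P+\tau}\|\vec w\|+\alpha\sqrt{n\Lambda}$. Its coordinates are independent Gaussians with variances at most $(1-\alpha)^2D_X+\alpha^2\sigma^2$. By~\eqref{eq:Delta}, its mean squared norm is at most $n(\Delta+\Delta')/2$ when $\eta$ is small. By Gaussian concentration, the first test fails with exponentially small probability.

The statistic of the second test is $\sum_{i\in I}\psi(j_i+Z_i)$. The numbers $\E\psi(j_i+Z_i)$ lie in $[0,\psi_0]$, and their average over all $i$ is at most $\Lambda+\sigma^2<\Lambda'$. Apply Hoeffding's inequality~\cite{hoeffding}, first to the sampling of $I$ without replacement and then to $\vec Z$ given $I$. This test also fails with exponentially small probability.

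(iii) Given $\vec w$, the coordinates of $\vec Y$ are independent Gaussians of variance $D_X+D_S+\sigma^2$. For every real $z$, $|z+G|$ stochastically dominates $|G|$, so $\E\psi(z+G)\ge\E\psi(G)$. By~\eqref{eq:psi} and Hoeffding's inequality, a fixed $c'$ passes the second test with exponentially small probability, uniformly in $c'$.

(iv) A possibly accepted point lies within $\sqrt{n\Delta'}/\alpha+1$ of $\vec Y$. The expected number of codewords in a ball of this radius is at most
\[
e^{nR}\rho\,(2\pi e\Delta'/\alpha^2)^{n/2}e^{O(\sqrt n)}=e^{n\delta+nR}\alpha^{-k}(\Delta'/P)^{n/2}e^{O(\sqrt n)} .
\]
Now use~\eqref{eq:rate}. When $k=0$, the second test is void, and the remaining arguments for (ii) and (iv) do not use the hypotheses of (a).\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:pert}}
(i) For $\epsilon\in(0,1)$, split $\vec N_{t'}$ into independent parts $\vec N'$ and $\vec N''$ of variances $(1-\epsilon)t'$ and $\epsilon t'$. By data processing,
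\begin{align*}
h(\vec B+\bxi+\vec N_{t'}|K)-h(\vec N_{t'})&\le I(\vec B;\vec B+\vec N'|K)+I(\bxi;\bxi+\vec N''|K)\\
&\le h(\vec B+\vec N_{t'}|K)-h(\vec N_{t'})+\frac n2\log\frac1{1-\epsilon}+\frac{\E\|\bxi\|^2}{2\epsilon t'} .
\end{align*}
Let $n\to\infty$ and then $\epsilon\to0$. The reverse inequality follows by exchanging $\vec B$ and $\vec B+\bxi$.

(ii) Applying (i) to $h(\vec B|\vec V)$ and $h(\vec B|M,\vec V)$, we may assume $\bxi=\vec0$. Since $M$ is independent of $(\vec V,\vec H)$,
\[
I(M;\vec B|\vec V)\le I(M;\vec B|\vec V,\vec H)\le h(a_1\vec X+\vec N_{t+t'}|\vec H)-h(\vec N_{t+t'}).
\]
The Gaussian maximum entropy bound completes the proof.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:expose}}
We use three standard results, for vectors $\vec B$ with finite second moment.
\begin{itemize}
\item \emph{De Bruijn's identity and concavity}~\cite{ct,costa85}: on $t>0$, the map $t\mapsto h(\vec B+\vec N_t|K)$ is concave, with derivative $\E\|\E[\vec N_t|\vec B+\vec N_t,K]\|^2/(2t^2)$.
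\item \emph{The conditional entropy power inequality}~\cite{ct}: $e^{2h(\vec B+\vec N_t|K)/n}\ge e^{2h(\vec B|K)/n}+2\pi et$.
\item \emph{Talagrand's inequality}~\cite{talagrand}: a law with relative entropy $d$ with respect to $\mathcal N(0,tI_n)$ can be coupled to that Gaussian law with mean squared distance at most $2td$.
\end{itemize}
Write $\mmse(\vec B|\cdot)=\E\|\vec B-\E[\vec B|\cdot]\|^2$ and $P_U=P+\alpha^2D_S$. Let $K=(M,\vec V)$, and let $K'$ stand for either $\vec V$ or $K$. The \emph{scalar model} has independent $X\sim\mathcal N(0,P)$ and $H\sim\mathcal N(0,D_S)$, with $U=X+\alpha H$.

\medskip
\underline{\emph{Claim 1}}: $\E\|\vec X\|^2=nP-o(n)$ and $\E|\langle\vec X,\vec H\rangle|=o(n)$.

\underline{\emph{Proof of Claim}}: We have $nC^*-o(n)\le I(M;\vec Y^*|\vec V)\le h(b\vec X+\vec N_\nu|\vec H)-h(\vec N_\nu)$. Let $\varsigma\in\{\pm1\}$ be the sign of $\langle\vec X,\vec H\rangle$. For any fixed $a\ge0$,
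\[
h(b\vec X+\vec N_\nu|\vec H)\le\log2+h(b(\vec X-a\varsigma\vec H)+\vec N_\nu).
\]
The maximum entropy bound then gives $\E\|\vec X\|^2-2a\E|\langle\vec X,\vec H\rangle|+a^2nD_S\ge nP-o(n)$. Take $a=0$ for the first assertion, and arbitrarily small $a>0$ for the second.

Consequently, second moments of linear combinations of $\vec X$, $\vec H$ and independent noises equal $n$ times their scalar model values, up to $o(n)$.

\medskip
\underline{\emph{Claim 2}}: $\mmse(\vec U|\vec Y^*,K)=o(n)$.

\underline{\emph{Proof of Claim}}: Put $\vec Y_t=b\vec X+\vec H+\vec N_t$, $\kappa=D_S/(P_0+D_S)$, and
\[
\phi(t)=\frac12\log\Big[2\pi et\Big(1+\frac{D_S}{b^2P+t}\Big)\Big].
\]
The maximum entropy bound on $h(\vec Y^*|\vec V)$ gives
\begin{equation}\label{eq:up}
h(\vec Y^*|K)=h(\vec Y^*|\vec V)-I(M;\vec Y^*|\vec V)\le n\phi(\nu)+o(n).
\end{equation}
On the other hand, $h(\vec Y_t|K)\ge h(\vec N_t)+I(\vec H;\vec Y_t|K)$, and $\vec H$ is independent of $K$. So for every $t>0$,
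\begin{equation}\label{eq:low}
h(\vec Y_t|K)\ge h(\vec N_t)+\frac n2\log\frac{nD_S}{\mmse(\vec H|\vec Y_t,K)}\ge n\phi(t)-o(n),
\end{equation}
where the last step uses the linear estimator. If $D_S=0$, the logarithmic term is omitted.

Let $\tilde{\vec H}$ and $\tilde{\vec N}$ be the errors of the conditional mean estimates of $\vec H$ and $\vec N_\nu$ from $(\vec Y^*,K)$. Comparing~\eqref{eq:up} with~\eqref{eq:low} at $t=\nu$ shows that the linear estimator $\kappa\vec Y^*$ is optimal up to $o(n)$. By orthogonality, $\tilde{\vec H}\approx\vec H-\kappa\vec Y^*$. Hence
\[
\E\|\tilde{\vec H}\|^2=n\kappa P_0+o(n),\qquad \E\langle\tilde{\vec N},\tilde{\vec H}\rangle=\E\langle\vec N_\nu,\tilde{\vec H}\rangle=-n\kappa\nu+o(n).
\]
By concavity, the derivative of $h(\vec Y_t|K)$ at $\nu$ is at least every difference quotient to the right of $\nu$. By~\eqref{eq:up} and~\eqref{eq:low}, it is therefore at least $n\phi'(\nu)-o(n)$, where $2\phi'(\nu)=1/\nu-\kappa/P_0$. De Bruijn's identity turns this into
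\[
\E\|\tilde{\vec N}\|^2\le n\kappa\nu^2/P_0+o(n).
\]
Since $1-\alpha b=\nu/P_0$, we have
\begin{equation}\label{eq:YU}
\vec Y^*=b\vec U+(\nu/P_0)\vec H+\vec N_\nu .
\end{equation}
Therefore
\[
b^2\mmse(\vec U|\vec Y^*,K)=\E\|\tilde{\vec N}+(\nu/P_0)\tilde{\vec H}\|^2\le\frac{n\kappa\nu^2}{P_0}(1-2+1)+o(n)=o(n).
\]

\medskip
Choose $\eta_n\to0$ so slowly that $\mmse(\vec U|\vec Y^*,K)=o(n\eta_n)$, and put $\Ups=\vec U+\vec N_{\eta_n}$. Then $\Ups\approx\vec U$, and the maximum entropy bound gives $I(\Ups;\vec U|\vec Y^*,K)=o(n)$. The same holds with $\vec V$ in place of $K$, because $\mathsf H(M|\vec Y^*,\vec V)=o(n)$. Since $\Ups$ depends on the other variables only through $\vec U$,
\begin{equation}\label{eq:sat}
I(\Ups;\vec U|K')=I(\Ups;\vec Y^*|K')+o(n).
\end{equation}

\underline{\emph{Claim 3}}: $I(\Ups;\vec U|K)\le\frac n2\log(P_U/P)+o(n)$. Moreover, put $\lambda=\alpha D_S/P_U$ and $D_0=D_SP/P_U$. There is $\Gam\sim\mathcal N(0,D_0I_n)$, independent of $(\Ups,K)$, with $\vec H\approx\lambda\Ups+\Gam$.

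\underline{\emph{Proof of Claim}}: Let $nr=I(\Ups;\vec U|K)$. If $D_S>0$, data processing gives $h(\vec H|\Ups,K)\ge h(\vec H)-nr$. By~\eqref{eq:YU}, Lemma~\ref{lem:pert}(i) and the entropy power inequality,
\[
h(\vec Y^*|\Ups,K)\ge\frac n2\log\Big[2\pi e\Big(\frac{\nu^2D_S}{P_0^2}e^{-2r}+\nu\Big)\Big]-o(n).
\]
This is also true when $D_S=0$. Combining it with~\eqref{eq:up} and~\eqref{eq:sat} gives
\[
e^{2r}\le1+\frac{D_S}{P_0}-\frac{\nu D_S}{P_0^2}+o(1)=\frac{P_U}{P}+o(1).
\]
If $D_S=0$, take $\Gam=\vec0$. Otherwise we now have
\[
h(\vec H|\Ups,K)\ge\tfrac n2\log(2\pi eD_0)-o(n),\qquad \E\|\vec H-\lambda\Ups\|^2=nD_0+o(n).
\]
So the conditional law of $\vec H-\lambda\Ups$ given $(\Ups,K)$ has average relative entropy $o(n)$ with respect to $\mathcal N(0,D_0I_n)$. Talagrand's inequality, applied conditionally, produces $\Gam$ from $(\vec H,\Ups,K)$ and independent randomness.

\medskip
Now consider an observation $\vec L=a_1\vec X+a_2\vec H+\vec N_t$ with $t>0$. In the scalar model, $L$ is $\mu U$ plus independent Gaussian noise of some variance $\zeta$. Let $d(L)=\operatorname{Var}(U|L)$ in that model, so that $\mu^2/\zeta=1/d(L)-1/P_U$.

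By Claim 3, $\vec L\approx\mu\Ups+\vec N_\zeta$, where $\vec N_\zeta=(a_2-\alpha a_1)\Gam+\vec N_t$ is independent of $(\Ups,K)$. The approximation error is independent of $\vec N_t$. Lemma~\ref{lem:pert}(i) gives
\begin{equation}\label{eq:lin}
h(\vec L|\Ups,K')=\tfrac n2\log(2\pi e\zeta)+o(n),\qquad I(\Ups;\vec L|K')=I(\Ups;\mu\Ups+\vec N_\zeta|K')+o(n).
\end{equation}
The last mutual information is nondecreasing in $\mu^2/\zeta$. Hence
\begin{equation}\label{eq:mono}
d(L_1)\le d(L_2)\quad\Longrightarrow\quad I(\Ups;\vec L_1|K')\ge I(\Ups;\vec L_2|K')-o(n).
\end{equation}
Direct computation gives
\[
d(Y^*)=\Delta,\qquad d(X+N_t)=\frac{Pt}{P+t}+\alpha^2D_S,\qquad d(H+N_t)=P+\frac{\alpha^2D_St}{D_S+t}.
\]
The vector $\vec H+\vec N_t$ is exactly Gaussian given $K$. By~\eqref{eq:lin}, it satisfies $I(\Ups;\vec H+\vec N_t|K)=\frac n2\log(P_U/d(H+N_t))+o(n)$. If $D_S>0$, then $d(H+N_t)$ takes every value in $(P,P_U)$. So~\eqref{eq:mono} gives, for every $\vec L$,
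\begin{equation}\label{eq:anchor}
I(\Ups;\vec L|K)\ge\frac n2\log\frac{P_U}{\max\{d(L),P\}}-o(n).
\end{equation}
If $D_S=0$, this inequality is trivial.

\medskip
\emph{Proof of (iii).} Take $\vec L=\vec W$, for which $d(L)=D_U\ge P$ and $\zeta P_U/D_U=P+\tau$. By~\eqref{eq:lin} and~\eqref{eq:anchor},
\[
h(\vec W|K)\ge\tfrac n2\log(2\pi e(P+\tau))-o(n)\ge h(\vec W|\vec V)-o(n).
\]

\emph{Proof of (i) and (ii).} Take $(K',\theta)=(\vec V,\Delta)$ for (i), and $(K',\theta)=(K,P)$ for (ii). Let $\vec W_t=\vec X+\vec N_t$, for which $\mu=P/P_U$ and $\zeta=t+\alpha^2D_0$. Since $D_U<\theta$, we have $d(W_t)<\theta$ on some interval $\tau<t<t_1$. On this interval,
\[
I(\Ups;\vec W_t|K')=I(\Ups;\vec U|K')+o(n).
\]
The upper bound here is data processing. The lower bound follows from~\eqref{eq:mono} and~\eqref{eq:sat} in case (i), and from~\eqref{eq:anchor} and Claim 3 in case (ii).

Together with~\eqref{eq:lin}, this shows that $h(\vec W_t|\Ups,K')$ and $h(\vec W_t|K')$ both equal $\frac n2\log\zeta+o(n)$, up to terms that do not depend on $t$. Both are concave in $t$. When concave functions converge pointwise on an open interval to a differentiable limit, their derivatives converge too. Fix $t\in(\tau,t_1)$ and put
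\[
\vec R_1=\E[\vec N_t|\vec W_t,K']/t,\qquad\vec R_2=\E[\vec N_t|\vec W_t,\Ups,K']/t .
\]
By de Bruijn's identity, $\E\|\vec R_i\|^2=n/\zeta+o(n)$ for $i=1,2$. As $\vec R_1$ is an orthogonal projection of $\vec R_2$, we get $\vec R_1\approx\vec R_2$.

Let $\vec B=\vec W_t-\mu\Ups$. Then $\E\|\vec B\|^2=n\zeta+o(n)$ and $\E\langle\vec R_2,\vec B\rangle=\E\langle\vec N_t,\vec B\rangle/t=n$. Expanding the square gives $\vec B\approx\zeta\vec R_2$. Therefore
\[
\vec U\approx\Ups\approx\hat{\vec U}:=(\vec W_t-\zeta\vec R_1)/\mu .
\]
This is a function of $(\vec W_t,K')$, and $\vec W_t$ can be generated as $\vec W+\vec N_{t-\tau}$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:push}}
Suppose that $R\ge\frac12\log(P/\ell)$, and put $\vec T=\vec X+\vec H$. As $\ell<2\Lambda$, we can fix $\epsilon>0$ and an integer $k\ge2$ with
\begin{equation}\label{eq:k}
\epsilon+\sqrt{\frac{k(\ell+2\epsilon)}{2(k-1)}}\le\sqrt\Lambda .
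\end{equation}
The jammer privately forms
\[
\vec B=\hat{\vec T}-(\ell/P)\vec W+\vec N_{t'},\qquad t'=\ell+\epsilon-(\ell/P)^2(P+\tau)\ge\epsilon .
\]
With probability tending to one, $\|\hat{\vec T}-\vec B\|^2\le n(\ell+2\epsilon)$. By Lemma~\ref{lem:pert}(ii),
\[
I(M;\vec B|\vec V)\le\frac n2\log\Big(1+\frac{(1-\ell/P)^2P}{\ell(1-\ell/P)+\epsilon}\Big)+o(n).
\]
The coefficient of $n$ is strictly less than $\frac12\log(P/\ell)$. Hence $\mathsf H(M|\vec B,\vec V)\ge2\gamma n$ for some $\gamma>0$ and all large $n$.

Call a message \emph{light} if its probability given $(\vec B,\vec V)$ is below $e^{-\gamma n}$. At most $e^{\gamma n}$ messages are not light, so
\[
2\gamma n\le\log2+\gamma n+\mathbb P(M\text{ is light})\log|\mathcal M| .
\]
Call $\Theta=(M,\vec T,\hat{\vec T})$ \emph{good} if $M$ is light, $\|\vec T-\hat{\vec T}\|\le\epsilon\sqrt n$, and $\|\hat{\vec T}-\vec B\|^2\le n(\ell+2\epsilon)$. For large $n$, $\Theta$ is good with probability at least some constant $p>0$.

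Draw $k$ conditionally independent copies $\Theta_1,\dots,\Theta_k$ given $(\vec B,\vec V)$. By Jensen's inequality, all are good with probability at least $p^k$. Two good copies share a message with probability at most $k^2e^{-\gamma n}$. When all are good,
\[
\sum_{i<j}\|\hat{\vec T}_i-\hat{\vec T}_j\|^2\le k\sum_i\|\hat{\vec T}_i-\vec B\|^2\le k^2n(\ell+2\epsilon).
\]
For two copies $\Theta,\Theta'$, let $\mathcal G$ be the event that both are good, $M\ne M'$, and $\|\hat{\vec T}-\hat{\vec T}'\|^2\le\frac{2k}{k-1}n(\ell+2\epsilon)$. A union bound over the pairs gives $\mathbb P(\mathcal G)\ge p^k/\binom k2-o(1)$.

Now let $\Theta$ be the true triple. The jammer draws $\Theta'$ and sends
\[
\vec J=(\vec T'-\hat{\vec T}')+\tfrac12(\hat{\vec T}'-\hat{\vec T})
\]
if this vector is feasible, and $\vec0$ otherwise. On $\mathcal G$ it is feasible by~\eqref{eq:k}, and
\[
\vec Y=\vec V+\vec T+\vec T'-\tfrac12(\hat{\vec T}+\hat{\vec T}')+\vec Z .
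\]
Both this output and $\mathcal G$ are symmetric in the exchangeable pair $(\Theta,\Theta')$. The error probability is therefore at least $\mathbb P(\mathcal G)/2$, which contradicts reliability.\hfill$\square$

\end{document}
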